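# SEPARABLE EQUIVALENTS OF NONSEPARABLE SPACE-TIME COVARIANCE FUNCTIONS UNDER FIXED-DOMAIN ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a nonseparable space-time covariance function can be replaced, on a bounded domain, by a separable one. We treat the Gneiting class, with any completely monotone generator vanishing at infinity, and the dynamical generalized Wendland ($\mathcal{DGW}$) class, under lower bounds on its exponents. In both, the temporal function is a smooth increasing function of $|t|^\delta$, with $0<\delta<2$. Some separable covariance gives uniformly asymptotically efficient kriging, with asymptotically correct mean squared errors, if and only if the spatial spectral density is regularly varying. This covariance is unique and explicit, and it is never the product of the margins.

We then characterize when the two Gaussian measures are equivalent. For the Gneiting–Matérn model in spatial dimension $d$, this happens exactly when $d\le3$ and $\delta>1/2$. The $\mathcal{DGW}$ model requires a further bound on its shape parameter, which is sharp on sufficiently large domains. Under these conditions, the separable likelihood reproduces the local log-likelihood ratios for the variance and the two scales. A general spectral criterion covers the dynamical Matérn family.

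**Key words and phrases:** Equivalence of Gaussian measures, fixed-domain asymptotics, Gneiting class, kriging, regular variation, separability.

## 1. Introduction

### 1.1. Context

Consider a Gaussian random field observed ever more densely in a bounded region of space and time. With $n$ sites and $m$ times, direct evaluation of the likelihood or of the kriging predictor takes $O(n^3m^3)$ operations. For a separable covariance, the covariance matrix is a Kronecker product and the cost drops to $O(n^3+m^3)$. Separability is widely regarded as too restrictive, which led to the nonseparable families of Gneiting (2002), Fuentes, Chen and Davis (2008), and Porcu, Bevilacqua and Genton (2020). One would like to know whether these models have inexpensive replacements that lose nothing asymptotically.

The spatial version of this question is well understood. Equivalent Gaussian measures give asymptotically equal predictions (Stein (1988, 1990)), and Kirchner and Bolin (2022) found the exact condition for uniform asymptotic optimality. The Matérn range can be traded for the variance when $d\le3$ (Zhang (2004)), but not when $d>4$ (Anderes (2010)). Bevilacqua et al. (2019) found compactly supported equivalents of the Matérn model. Castruccio (2026a,b) gives a general theory of identification and estimation for spectral densities that decay as the same power in every direction, an assumption that the main models below do not satisfy.

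On product spaces, Ying (1993) and Loh (2005) treat separable models, and Ip and Li (2017) study the dynamical Matérn ($\mathcal{DM}$) family. Our starting point is Faouzi, Porcu and Bevilacqua (2022), who propose the $\mathcal{DGW}$ family as a sparse replacement for the $\mathcal{DM}$ family; see also Faouzi, Furrer and Porcu (2023).

Two earlier observations are close to our subject. Stein (2005) noted that Gneiting's models share with separable ones a lack of smoothness along the axes, a point pursued by Horrell and Stein (2017). Genton (2007) studied nearest Kronecker approximations of space-time covariance matrices numerically. To our knowledge, it was not known that a nonseparable Gneiting or $\mathcal{DGW}$ model can be equivalent to a separable one.

### 1.2. Our contribution

The following example is typical. On $\mathbb R^2\times\mathbb R$, with $r$ the spatial distance, let

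$$
C=\frac1{1+|t|}\exp\Big(-\frac r{\sqrt{1+|t|}}\Big),\qquad C^\star=\frac{(2-r)e^{-r}}3\cdot\frac1{(1+|t|)^{3/2}}. \tag{1.1}
$$

The first is a standard Gneiting model. The second is separable, with a different variance and different margins. Yet their Gaussian measures are equivalent on every bounded domain, and $C^\star$ is the only separable covariance with this property.

We classify this phenomenon for the Gneiting and $\mathcal{DGW}$ classes, under the conditions of Section 2.2, which include $0<\delta<2$. Theorem 2 gives a necessary and sufficient condition for a separable covariance to be asymptotically optimal for prediction, together with a formula for that covariance. Theorem 3 does the same for equivalence of measures, with necessity in the $\mathcal{DGW}$ case proved on sufficiently large domains. The necessity statements rule out all separable competitors, including nonstationary ones. Theorem 4 concerns the likelihood. As a by-product, we correct the equivalence conditions of Faouzi, Porcu and Bevilacqua (2022).

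Section 2 sets out the definitions and the models. Section 3 contains a uniqueness result and a general spectral criterion. Prediction is studied in Section 4, and equivalence and likelihood in Section 5. Section 6 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2. Background Material

### 2.1. Preliminaries and notation

A *domain* is a set $X=D\times\mathcal T$, where $D\subset\mathbb R^d$ is compact with nonempty interior and $\mathcal T$ is a compact interval of positive length. A covariance on $X$ is *separable* if it has the form $A(\mathbf s,\mathbf s')B(t,t')$, written $A\otimes B$. We put $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$ and, on $\mathbb R^p$, $\widehat R(\xi)=(2\pi)^{-p}\int e^{-i\xi\cdot x}R(x)\,dx$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

For a kernel $R$ and finitely supported complex measures $u,u'$ on $X$, let
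$$R(u,u')=\iint R(x,x')\,u(dx)\,\overline{u'}(dx'),\qquad R[u]=R(u,u).$$
A covariance $C$ thus defines, by completion, a Hilbert space $\mathcal H(C)$. We call $R$ *compact*, or *Hilbert–Schmidt*, *relative to* $C$ if $R(u,u')=C(Ku,u')$ for an operator $K$ of that type. We write $C_1\asymp C$ if $C_1[u]\asymp C[u]$ uniformly in $u$.

**Definition 1.** Let $C_1\asymp C$. We call $C_1$ a *substitute* for $C$, written $C_1\approx C$, if $C_1-C$ is compact relative to $C$. We call it an *equivalent*, written $C_1\equiv C$, if $C_1-C$ is Hilbert–Schmidt relative to $C$.

Both are equivalence relations, and both pass to subsets of $X$. By the Feldman–Hájek theorem, the zero mean Gaussian measures $P(C_1)$ and $P(C)$ are equivalent if $C_1\equiv C$, and orthogonal otherwise (Ibragimov and Rozanov (1978), Chapter III).

The weaker relation is the one that matters for kriging. Let $x_1,x_2,\dots$ be dense in $X$. Let $e_Nu$ and $e^1_Nu$ be the measures representing the errors made in predicting $\int Z\,du$ from $Z(x_1),\dots,Z(x_N)$, using $C$ and $C_1$ respectively.

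**Proposition 1.** *Let $C$ and $C_1$ be continuous and strictly positive definite on $X$. Then $C_1\approx C$ if and only if*

$$
\sup_u\frac{C[e^1_Nu]}{C[e_Nu]}\to1\quad\text{and}\quad\sup_u\Big|\frac{C_1[e^1_Nu]}{C[e^1_Nu]}-1\Big|\to0, \tag{2.1}
$$

*where $u$ ranges over the finitely supported measures not carried by $\{x_1,\dots,x_N\}$.*

The first limit is asymptotic efficiency, and the second is asymptotic correctness of the reported mean squared error. Proposition 1 is a single-design version of Theorem 3.6 of Kirchner and Bolin (2022), and its direct part follows the argument of Stein (1990).

### 2.2. The Gneiting, $\mathcal{DGW}$ and $\mathcal{DM}$ families

The first two families have the common form

$$
C(\mathbf h,t)=\psi(t)^{-\lambda}\,\phi\big(\psi(t)^br\big),\qquad r=\|\mathbf h\|,\quad\lambda>0. \tag{2.2}
$$

We always assume that (2.2) is a covariance on $\mathbb R^d\times\mathbb R$, and that

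**(T)** $\psi(t)=\Psi(|t|^\delta)$, where $0<\delta<2$, $\Psi\in C^\infty[0,\infty)$, $\Psi(0)=1$ and $\Psi'>0$.

We write $g(z)$, $z=\|\omega\|$, for the spectral density of $\phi$ on $\mathbb R^d$, and distinguish two cases.

**(G)** $b<0$ and $\phi(r)=\int_{(0,\infty)}e^{-r^2x}\,G(dx)$, for a finite positive measure $G\ne0$.

**(W)** $b=1$ and $\phi$ is the generalized Wendland covariance with variance $\sigma^2$, support radius $\beta$, smoothness $\kappa\ge0$ and shape $\mu$. With $\eta=(d+1)/2+\kappa$, we require $\lambda>2\kappa+1$ and $\mu>\eta+1+\delta$.

Case (G) contains the class of Gneiting (2002), where $b=-1/2$, $\lambda\ge d/2$ and $\psi(\sqrt{\cdot})$ is a Bernstein function.

In case (W), $\phi(\beta r)$ vanishes for $r\ge1$. For $r<1$ it is proportional to $\int_r^1x(x^2-r^2)^{\kappa-1}(1-x)^\mu dx$, or to $(1-r)^\mu$ if $\kappa=0$. The choice $\psi(t)=1+(|t|/\gamma)^\delta$ gives the $\mathcal{DGW}$ family of Porcu, Bevilacqua and Genton (2020).

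The $\mathcal{DM}$ family has spectral density

$$
f(\omega,\tau)=c\,\big(\zeta^2\upsilon^2+\upsilon^2z^2+\zeta^2\tau^2+\epsilon^2z^2\tau^2\big)^{-\nu}, \tag{2.3}
$$

where $c,\zeta,\upsilon>0$, $\epsilon\in[0,1]$, and $\nu$ is large enough for $f$ to be integrable. It is separable when $\epsilon=1$.

## 3. Preliminary Results

### 3.1. Uniqueness

**Proposition 2.** *Let $C\approx A\otimes B$ on $X$, with $\mathcal H(A)$ and $\mathcal H(B)$ infinite dimensional. Then $C$ has no other separable substitute on $X$. Moreover, if $C((\mathbf s,t),(\mathbf s',t'))=0$ for some $\mathbf s,\mathbf s'$ and all $t,t'$, then $A(\mathbf s,\mathbf s')=0$.*

This extends the identifiability found by Ying (1993) for the Ornstein–Uhlenbeck sheet.

A simple identity shows why separable equivalents can exist. Let $p_1,\dots,p_k$ be probabilities, and put $\bar A=\sum p_jA_j$ and $\bar B=\sum p_jB_j$. Then
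$$\sum_jp_jA_j\otimes B_j-\bar A\otimes\bar B=\sum_jp_j(A_j-\bar A)\otimes(B_j-\bar B).$$
If the $A_j$ are mutually equivalent, and so are the $B_j$, the right side is a sum of tensor products of Hilbert–Schmidt kernels. The mixture is then equivalent to $\bar A\otimes\bar B$.

### 3.2. A spectral criterion

**Theorem 1.** *Let $C$ be stationary, with a positive spectral density satisfying $f(\xi+\xi')\le(1+M\|\xi'\|)^Mf(\xi)$ for some $M$ and all $\xi,\xi'\in\mathbb R^{d+1}$. Then $C$ has a separable substitute on every domain if and only if*

$$
\frac{f(\omega,\tau)f(\omega',\tau')}{f(\omega,\tau')f(\omega',\tau)}\to1 \tag{3.1}
$$

*as the norms of all four arguments tend to infinity. In that case the substitute has spectral density $f^\star=f_Sf_T$, where*
$$f_S(\omega)=\lim_{|\tau|\to\infty}\frac{f(\omega,\tau)}{f(0,\tau)},\qquad f_T(\tau)=\lim_{\|\omega\|\to\infty}\frac{f(\omega,\tau)}{f_S(\omega)}.$$
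*It is an equivalent on every domain if and only if $\{\widehat\chi*(f-f^\star)\}/f\in L^2$ for all $\chi\in C_c^\infty(\mathbb R^{d+1})$.*

Stein (2011) recommends models for which $f(\xi+\xi')/f(\xi)\to1$ as $\|\xi\|\to\infty$, such as (2.3) with $\epsilon=0$. These fail (3.1), because $f_S$ would be identically one and hence not integrable. The rest of the $\mathcal{DM}$ family behaves differently.

**Corollary 1.** *For $0<\epsilon<1$ and on any domain, the $\mathcal{DM}$ model has the separable substitute with spectral density*
$$c\,\epsilon^{-2\nu}(z^2+\zeta^2/\epsilon^2)^{-\nu}(\tau^2+\upsilon^2/\epsilon^2)^{-\nu}.$$
*It is an equivalent if and only if $d\le3$.*

## 4. Prediction Using a Separable Model

Recall that $g$ is *regularly varying* with index $-\rho$ if $g(kz)/g(z)\to k^{-\rho}$ as $z\to\infty$, for every $k>0$. In case (W) this always holds, with $\rho=2\eta$.

**Theorem 2.** *Let $C$ be given by (2.2), with (T) and either (G) or (W), and let $X$ be any domain. Then $C$ has a separable substitute on $X$ if and only if $g$ is regularly varying. If the index is $-\rho$, then $\Lambda=\lambda-b(\rho-d)$ is positive,*

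$$
C^\star(\mathbf h,t)=\frac{\lambda\phi(r)-b\,r\phi'(r)}{\Lambda}\;\psi(t)^{-\Lambda} \tag{4.1}
$$

*is a covariance on $\mathbb R^d\times\mathbb R$, and $C^\star$ is the unique separable substitute. It satisfies (2.1) along every dense sequence in $X$.*

Here $r\phi'(r)$ is read as zero at $r=0$. The theorem holds in every dimension. Apart from the index $\rho$, formula (4.1) requires no spectral computation. For a Gneiting model with $b=-1/2$ and a Matérn generator of smoothness $\nu$, we get $\Lambda=\lambda+\nu$. For the $\mathcal{DGW}$ model, $\Lambda=\lambda-2\kappa-1$ and the spatial factor keeps the support radius $\beta$, so the substitute is both sparse and separable.

**Corollary 2.** *On any domain, and under the assumptions of Theorem 2, the following hold.*

1. *No multiple of the product of the margins of $C$ is a substitute for $C$.*
2. *Two $\mathcal{DGW}$ models satisfying (W), with the same $(\mu,\kappa,\delta,\lambda)$ and different $(\sigma^2,\beta,\gamma)$, are not substitutes for each other. In particular, their Gaussian measures are orthogonal.*
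3. *No $\mathcal{DGW}$ model satisfying (W) is a substitute for a $\mathcal{DM}$ model with $\epsilon>0$. Nor is any covariance under which two sites of $D$ are uncorrelated at all times.*

Points 2 and 3 contradict the equivalence conditions used in Sections 4 and 5 of Faouzi, Porcu and Bevilacqua (2022), where equality of $\sigma^2/(\gamma^\delta\beta^{2\kappa+1})$ is taken to be sufficient within the $\mathcal{DGW}$ family. The spectral expansions in that paper describe the region where both frequencies are large. The obstruction lies where only one of them is.

## 5. Equivalence and Likelihood

Let $s_\delta=1+\max\{\delta,1/(2\delta)\}$, and define
$$W_\delta(v)=\langle v\rangle^{2s_\delta}\ \text{ if }\delta\ne1/\sqrt2,\qquad W_\delta(v)=\langle v\rangle^{2s_\delta}\log(2+|v|)\ \text{ if }\delta=1/\sqrt2.$$

**Theorem 3.** *Let $C$ be as in Theorem 2, and consider the following conditions:*

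1. *$\delta>1/2$;*
2. *$z^\rho g(z)\to c\in(0,\infty)$ as $z\to\infty$, for some $\rho$;*
3. *the function $q(y)=e^{dy/2}\{e^{\rho y}g(e^y)-c\}$ is in $L^2(\mathbb R)$, and $\int|\widehat q(v)|^2W_\delta(v)\,dv<\infty$.*

*If all three hold, then $C\equiv C^\star$ on every domain. Otherwise $P(C)$ is orthogonal to every zero mean Gaussian measure with a separable covariance. The latter statement holds on every domain in case (G), and in case (W) whenever $D$ contains a ball of diameter greater than $\beta$.*

Condition 3 measures how fast, and how smoothly, $g$ approaches a power law. For the usual generators it reduces to simple inequalities.

**Corollary 3.** *For the following generators in (2.2), with any variance and scale, Conditions 1–3 hold exactly in the ranges shown.*

| Generator $\phi$ | Range |
|---|---|
| Matérn with any smoothness, case (G) | $\delta>1/2$ and $d\le3$ |
| $e^{-r^\alpha}$ or $(1+r^\alpha)^{-\alpha'}$, with $0<\alpha<2$ and $\alpha'>0$, case (G) | $\delta>1/2$, and either $\alpha>d/2$, or $\alpha=1$ and $d\le3$ |
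| Generalized Wendland, case (W) | $\delta>1/2$, $d\le3$ and $\mu>\eta+d/2+s_\delta$ |

*A separable substitute exists in all three rows, even outside these ranges. For the generators of the second row with $\alpha=2$, none exists.*

The first row gives (1.1). The third covers the simulation settings of Faouzi, Porcu and Bevilacqua (2022), where $d=2$, $\delta=1.75$ and $\mu-\eta=4$.

When $C\equiv C^\star$, no test based on one realization on $X$ can distinguish $C$ from $C^\star$ with both error probabilities tending to zero. The separable model also serves for local likelihood inference. For $\theta\in(0,\infty)^3$, let $C_\theta(\mathbf h,t)=\theta_1C(\mathbf h/\theta_2,t/\theta_3)$, and define $C^\star_\theta$ likewise. Let $\mathcal L_N$ and $\mathcal L_N^\star$ be the corresponding Gaussian log-likelihoods for observations on an arbitrary finite set $X_N\subset X$.

**Theorem 4.** *Assume Conditions 1–3 of Theorem 3. Let $\theta^N\to\theta^0$, and suppose that the Kullback–Leibler divergence between the laws of the data under $C_{\theta^N}$ and $C_{\theta^0}$ stays bounded. Then, in mean square under $P(C_{\theta^0})$,*
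$$\{\mathcal L_N(\theta^N)-\mathcal L_N(\theta^0)\}-\{\mathcal L^\star_N(\theta^N)-\mathcal L^\star_N(\theta^0)\}\to0.$$

Any local asymptotic normality expansion of one likelihood along such sequences therefore holds for the other, with the same central sequence and the same information.

## 6. Conclusion

The families (2.2) create interaction by letting the spatial range depend on the time lag. When the spatial spectrum is regularly varying, a change of range acts at high frequencies as a change of variance, and the interaction is absorbed by the two factors of (4.1). For interpolation inside a densely sampled domain, these models then have no asymptotic advantage over one particular separable model.

Our results do not cover $\delta=2$, forecasting at a fixed lead beyond the sampled period, or a growing time horizon. Theorem 4 is local, and does not address the global maximizers of the two likelihoods.

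## Supplementary Material

### A. Stationary kernels on compact sets

A *weight* on $\mathbb R^p$ is a positive, even, continuous and integrable function $w$ with $w(\xi+\xi')\le M\langle\xi'\rangle^Mw(\xi)$ for some $M$. Let $C_w$ be the covariance with spectral density $w$. We write $\tilde u(\xi)=\int e^{i\xi\cdot x}u(dx)$, and identify a continuous function $R$ with the kernel $R(x-x')$. Part (a) below is a version of the conditions of Skorokhod and Yadrenko (1973) and Stein (1993).

**Lemma 1.** *Let $X\subset\mathbb R^p$ be compact. All operators are taken relative to $C_w$.*

*(a) Suppose $R(x)=\int e^{i\xi\cdot x}m(\xi)\,d\xi$ on $X-X$, with $m$ integrable. The operator of $R$ on $X$ has norm $\lesssim\|m/w\|_\infty$ and Hilbert–Schmidt norm $\lesssim\|m/w\|_2$. It is compact if $m/w$ is bounded and vanishes at infinity.*

*(b) Let $\chi\in C_c^\infty(X^\circ-X^\circ)$. If $R$ is compact on $X$, then $\widehat{\chi R}/w$ vanishes at infinity. If $R$ is Hilbert–Schmidt on $X$, then $\widehat{\chi R}/w\in L^2$.*

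*(c) Let $C$ and $C_0$ be stationary covariances. Suppose that, on every compact set, $C_0\asymp C_w$ and $C-C_0$ is compact. Then $C\approx C_0$ on every compact set.*

*Proof.* (a) The map $u\mapsto U=\sqrt w\,\tilde u$ embeds $\mathcal H(C_w)$ isometrically in $L^2$. Take $\chi\in C_c^\infty$ equal to one on $X$. Since $u=\chi u$, we have $U=\mathcal PU$, where $\mathcal P$ has kernel $\widehat\chi(\xi'-\xi)\{w(\xi)/w(\xi')\}^{1/2}$. This kernel is bounded by a rapidly decreasing function of $\xi-\xi'$. Now $R(u,u')=\langle(m/w)\mathcal PU,U'\rangle_{L^2}$, which gives both bounds. Truncating $m$ to large balls gives compactness.

(b) Let $0\le\varphi\in C_c^\infty(X^\circ)$ and $u_\xi(dx)=w(\xi)^{-1/2}e^{-i\xi\cdot x}\varphi(x)\,dx$. Its image
$$U_\xi(\xi')=\tilde\varphi(\xi'-\xi)\{w(\xi')/w(\xi)\}^{1/2}$$
is again bounded by a rapidly decreasing function of $\xi-\xi'$. Hence $u_\xi$ is bounded in $\mathcal H(C_w)$ and tends weakly to zero as $\|\xi\|\to\infty$. By Young's inequality, $\int|\langle u,u_\xi\rangle|^2d\xi\lesssim\|u\|^2$.

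It follows that $R[u_\xi]=\langle Ku_\xi,u_\xi\rangle\to0$ when $K$ is compact. When $K$ is Hilbert–Schmidt,
$$\int|R[u_\xi]|^2d\xi\lesssim\int\|Ku_\xi\|^2d\xi\lesssim\|K\|_{HS}^2.$$
Moreover $R[u_\xi]=(2\pi)^p\,\widehat{\varphi_2R}(\xi)/w(\xi)$, where $\varphi_2(x)=\int\varphi(x+y)\varphi(y)\,dy$. Choose $\varphi$ so that $\varphi_2>0$ on the support of $\chi$. Then $|\widehat{\chi R}|/w$ is bounded by a multiple of the convolution of $|\widehat{\varphi_2R}|/w$ with the integrable function $\langle\cdot\rangle^M|\widehat{\chi/\varphi_2}|$. Both conclusions follow.

(c) Relative to $C_0$ on $X$, the operator of $C$ is $I+K\ge0$, with $K$ compact. It suffices to show that it is injective. Suppose $u\ne0$ and $C[u]=0$. By stationarity, all translates of $u$ by vectors of norm at most one lie in the null space of the corresponding operator on the closed unit neighborhood of $X$. These translates are linearly independent, because a nonzero trigonometric polynomial vanishes only on a null set. But that null space is finite dimensional. ∎

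### B. Temporal and spatial estimates

Let $\ell(t)=\log\psi(t)$. Fix $\chi\in C_c^\infty(-t_1,t_1)$ equal to one near zero, and let $J=\ell([0,4t_1])$. For $F$ defined on $J$, write $F^\chi(t)=\chi(t)F(\ell(t))$. For $\Lambda>0$, $b\ne0$ and real $v$, define

$$
E_v(\ell)=e^{-\Lambda\ell}\big(e^{-\varsigma\ell}-1-\varsigma/\Lambda\big),\qquad\varsigma=b(iv-d/2). \tag{B.1}
$$

Note that $E_v'(0)=0$. Below, $C^s$ denotes a Hölder space and $H^s$ a Sobolev space.

**Lemma 2.** *Assume (T), and let $F'(0)=0$.*

*(a) For $1+\delta<s<3$, there is $\varepsilon>0$ such that $|\widehat{F^\chi}(\tau)|\lesssim\|F\|_{C^s(J)}\langle\tau\rangle^{-1-\delta-\varepsilon}$.*

*(b) If $\delta\le1/2$, $F$ is smooth and $F''(0)\ne0$, then $F^\chi\notin H^{1+\delta}$.*

*(c) If $\delta>1/2$, then $\|F^\chi\|_{H^{1+\delta}}\lesssim\|F\|_{C^3(J)}$ and $\|E_v^\chi\|^2_{H^{1+\delta}}\lesssim W_\delta(v)$. The last bound can be reversed for large $|v|$.*

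*Proof.* We have $F(\ell(t))=F_1(|t|^\delta)$, where $F_1=F\circ\log\Psi$ satisfies the same hypotheses as $F$. The term $F(0)\chi$ affects none of the assertions, so we work with $h=F^\chi-F(0)\chi$. Let $\Delta_a$ be the third-order forward difference with step $a$. By Plancherel's theorem, for $0<s<3$,

$$
\|h\|_{H^s}^2\asymp\|h\|_2^2+\int_0^1\|\Delta_ah\|_2^2\,a^{-1-2s}\,da. \tag{B.2}
$$

(a) Normalize $\|F\|_{C^s(J)}=1$, and let $s'=\min(s,2)$. Since $F_1'(0)=0$, we have $|h(t)|\lesssim|t|^{\delta s'}$, and the function $x\mapsto h(tx)$ has $C^s[1/2,2]$ norm $\lesssim|t|^{\delta s'}$. Thus
$$|\Delta_ah(t)|\lesssim|t|^{\delta s'}(a/|t|)^s\ \text{ for }|t|\ge6a,\qquad|\Delta_ah(t)|\lesssim a^{\delta s'}\ \text{ for }|t|<6a.$$
Both $s$ and $1+\delta s'$ exceed $1+\delta$, so integration gives $\|\Delta_ah\|_1\lesssim a^{1+\delta+\varepsilon}$. Finally, $|\widehat h(\tau)|\lesssim\|\Delta_{\pi/|\tau|}h\|_1$.

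(b) As $a\to0$, $a^{-2\delta}h(at)$ converges locally uniformly to a nonzero multiple of $|t|^{2\delta}$, whose third difference is not identically zero. Hence $\|\Delta_ah\|_2^2\gtrsim a^{1+4\delta}$ for small $a$, and (B.2) diverges at $s=1+\delta$.

(c) We prove that $\|h\|^2_{H^{1+\delta}}\lesssim W_\delta(v)$ whenever $v\ge1$ and $|F^{(j)}|\lesssim v^{\max(j,1)}$ for $0\le j\le3$. This covers both upper bounds. With $V=v|t|^\delta$,
$$|h|+|th'|\lesssim\min(V,V^2),\qquad|t^3h'''|\lesssim V^2+V^3.$$
The region $|t|<6a$ contributes to (B.2) at most a multiple of
$$\int_0^1\min(v^2a^{-2},v^4a^{2\delta-2})\,da\lesssim v^{2+1/\delta}.$$
For $|t|\ge6a$, we have $|\Delta_ah|\lesssim V^2(a/|t|)^3$ if $V\le1$, and $|\Delta_ah|\lesssim\min\{Va/|t|,(Va/|t|)^3\}$ if $V>1$. Integrating first in $a$, this region contributes at most a multiple of
$$v^4\int_0^{v^{-1/\delta}}t^{2\delta-2}\,dt+v^{2+2\delta}\int_{v^{-1/\delta}}^{2t_1+1}t^{2\delta^2-2}\,dt\asymp W_\delta(v).$$

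For the lower bound, let $\chi=1$ on $[0,2t_0]$. Take $0<t\le t_0$ with $V=|v|t^\delta\ge V_0$, and take $a$ such that $x=|bv|\ell'(t)a\in[1,2]$. Then $a\asymp t/V$. By Taylor's formula, the third difference of $e^{-(\Lambda+\varsigma)\ell(t)}$ equals
$$e^{-(\Lambda+\varsigma)\ell(t)}\{(e^{\pm ix}-1)^3+O(1/V)\}.$$
The third difference of the rest of (B.1) is $O(|v|t^{\delta-3}a^3)=O(V^{-2})$. For a large fixed $V_0$, therefore, $|\Delta_aE_v^\chi(t)|\gtrsim1$. By (B.2), for large $|v|$,
$$\|E_v^\chi\|_{H^{1+\delta}}^2\gtrsim|v|^{2+2\delta}\int_{(V_0/|v|)^{1/\delta}}^{t_0}t^{2\delta^2-2}\,dt\asymp W_\delta(v).\qquad∎$$

*The spatial spectrum in case (G).* Here $g(z)=\int(4\pi x)^{-d/2}e^{-z^2/(4x)}G(dx)$. It is positive and decreasing, and differentiation under the integral gives

$$
g(z)\lesssim z^{-d},\qquad|(z\partial_z)^jg(z)|\le M_j\,g(z/2). \tag{B.3}
$$

Dominated convergence shows that $r\phi'(r)\to0$ as $r\to0$.

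A *localization* of $\phi$ is a product $\chi_0\phi$, where $\chi_0\in C_c^\infty(\mathbb R^d)$ is radial and equals one near zero. Its Fourier transform is smooth on $\mathbb R^d$. The derivatives of order $j$ of $(1-\chi_0)\phi$ are $O(\langle\mathbf h\rangle^{-j})$. Integration by parts then shows that localization changes $g$ by a function that decreases rapidly as $z\to\infty$, together with all its derivatives.

*The spatial spectrum in case (W).* No localization is needed here. Rescale so that $\beta=1$. Then $g$ is a positive multiple of ${}_1F_2(\eta;\eta+\mu/2,\eta+\mu/2+1/2;-z^2/4)$ (Bevilacqua et al. (2019), Theorem 1). The complete asymptotic expansion of this function (Olver et al. (2010), Section 16.11(ii)) holds in a complex sector, so it can be differentiated termwise. It gives, for $z\ge1$,

$$
z^{2\eta}g(z)=c+z^{-2}g_1(z)+z^{\eta-\mu}\,\Re\{e^{iz}g_2(z)\},\qquad c>0. \tag{B.4}
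$$

The functions $(z\partial_z)^jg_1$ and $(z\partial_z)^jg_2$ are bounded for $j\le3$, and both $g_1$ and $g_2$ have nonzero limits at infinity. In particular, $g_1(\infty)=-c\,\eta(\mu-1)(\mu-2)$, and $\mu>2$ by (W).

### C. Proofs of the main results

**Proof of Proposition 1.** The maps $e_N$ and $e^1_N$ are orthogonal projections in $\mathcal H(C)$ and $\mathcal H(C_1)$, and they tend strongly to zero. The compressions of a compact operator by them thus tend to zero in norm. If $C_1\approx C$, then uniformly in $u$,
$$C[e^1_Nu]\sim C_1[e^1_Nu]\le C_1[e_Nu]\sim C[e_Nu]\le C[e^1_Nu],$$
which gives (2.1).

Conversely, assume (2.1). For large $N$, we have $C\lesssim C_1$ on the range of $e_N^1$ and on its finite-dimensional null space. Hence $C=C_1(S\cdot,\cdot)$ with $S$ bounded. The second limit says that $\|e^1_N(S-I)e^1_N\|\to0$, so $S-I$ is compact. The two limits together give $C_1[e_N^1u]\le2C[u]$ for large $N$. So $\ker S$ consists of measures carried by $\{x_1,\dots,x_N\}$. It is trivial by strict positive definiteness, and $S$ is invertible. ∎

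**Proof of Proposition 2.** Let $v_n$ be an orthonormal sequence of finitely supported elements of $\mathcal H(B)$. For any $C_1\approx A\otimes B$, compactness gives
$$C_1(\delta_{\mathbf s}\otimes v_n,\delta_{\mathbf s'}\otimes v_n)\to A(\mathbf s,\mathbf s').$$
This proves the assertion about zeros. If $C_1=A_1\otimes B_1$, it shows that $A_1$ is proportional to $A$. By symmetry, $B_1$ is proportional to $B$. Thus $C_1$ is a multiple of $A\otimes B$, and the same limit shows that the multiple is one. ∎

**Proof of Theorem 1.** The density $f$ is a weight.

Suppose that separable substitutes exist on all domains. Take $\varphi\in C_c^\infty(\mathbb R^{d+1})$ that is a product of a spatial and a temporal factor, with $\int|\tilde\varphi|^2=1$. Under $C$, the variance of $e^{-i\xi\cdot x}\varphi(x)dx$ is $\int|\tilde\varphi(\xi')|^2f(\xi+\xi')\,d\xi'$. Its relative deviation from $f(\xi)$ is at most
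$$\int|\tilde\varphi(\xi')|^2\{(1+M\|\xi'\|)^M-1\}\,d\xi',$$
which becomes arbitrarily small when $\varphi$ is dilated. Take a separable substitute on a domain whose interior contains the support of $\varphi$. Under it, the same variance is a function of $\omega$ times a function of $\tau$. The two variances differ by $o(f(\xi))$, by the weak convergence in the proof of Lemma 1(b). This proves (3.1).

Conversely, assume (3.1). Taking $\omega'=0$ shows that $\log\{f(\omega,\tau)/f(0,\tau)\}$ is Cauchy as $|\tau|\to\infty$, uniformly in $\omega$. Hence $f(\omega,\tau)\sim f_S(\omega)f(0,\tau)$ uniformly in $\omega$, with $f_S$ positive and continuous. In the same way, $f(\omega,\tau)\sim f(\omega,0)f_0(\tau)$ as $\|\omega\|\to\infty$, uniformly in $\tau$, for a positive continuous $f_0$.

Letting both frequencies grow shows that $f(\omega,0)/f_S(\omega)$ and $f(0,\tau)/f_0(\tau)$ have a common limit $c\in(0,\infty)$. So $f_T=cf_0$, and $f^\star/f\to1$ at infinity. By continuity $f^\star\asymp f$, and Lemma 1(a) shows that $f^\star$ defines a substitute. The last assertion follows from Proposition 2 and Lemma 1(a),(b). ∎

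**Proof of Corollary 1.** Write (2.3) as $f=cQ^{-\nu}$. The stated density is $f^\star=c\{Q+\zeta^2\upsilon^2(\epsilon^{-2}-1)\}^{-\nu}$. Since $Q\asymp\langle\omega\rangle^2\langle\tau\rangle^2$, the density $f$ is a weight, $f^\star\asymp f$, and
$$0<1-f^\star/f\asymp\langle\omega\rangle^{-2}\langle\tau\rangle^{-2}.$$
This vanishes at infinity, and is square integrable exactly when $d\le3$. Lemma 1(a) gives the positive assertions. If $d\ge4$, take $\chi\ne0$ with small support and $\widehat\chi\ge0$. Then $\{\widehat\chi*(f-f^\star)\}/f\gtrsim\langle\omega\rangle^{-2}\langle\tau\rangle^{-2}$, and Lemma 1(b) excludes equivalence. ∎

**Proof of Theorem 2.** *Sufficiency.* Let $g$ be regularly varying. In case (G), (B.3) gives $\rho\ge d$, so $\Lambda>0$. In case (W), $\Lambda=\lambda-2\kappa-1>0$. For some $s\in(1+\delta,3)$,

$$
g(ze^y)/g(z)\to e^{-\rho y}\quad\text{in }C^s\text{ on compact }y\text{-intervals, as }z\to\infty. \tag{C.1}
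$$

In case (G), this follows from (B.3) and the Arzelà–Ascoli theorem, and it persists after localization. In case (W), take $s<\mu-\eta$; the last term of (B.4) then has $C^s$ norm $O(z^{s+\eta-\mu})=o(1)$. By Potter's bounds, $w_1(\omega)=g(\max(z_0,\|\omega\|))$ is a weight for large $z_0$.

Let $A=(\lambda\phi-br\phi')/\Lambda$ and $B=\psi^{-\Lambda}$. The function $2\{C(\mathbf h,0)-C(\mathbf h,t)\}$ is the covariance of the increment field $Z(\cdot,t)-Z(\cdot,0)$. Dividing by $2\Lambda\ell(t)$ and letting $t\to0$ shows that $A$ is a covariance.

The spatial Fourier transform of $C$ is $\psi(t)^{-\lambda-bd}g(z\psi(t)^{-b})$, which is positive definite in $t$ for every $z>0$. Dividing by $g(z)$ and letting $z\to\infty$ shows that $B$ is a covariance.

Given a compact set of lags, we may localize $\phi$ on so large a ball that neither $C$ nor $C^\star$ changes there. For the rest of this part, $g$ denotes the transform of the localized generator. The transform of $A$ is $\{(\lambda+bd)g+bzg'\}/\Lambda$. By (C.1), its ratio to $w_1$ is bounded and tends to one. Lemma 1(a),(c) give $A\approx C_{w_1}$ on compact sets, and likewise $\phi\approx C_{w_1}$.

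Next, $B(t)=-\Lambda\Psi'(0)|t|^\delta+F(\ell(t))$, with $F$ smooth and $F'(0)=0$. The transform of $\chi(t)|t|^\delta$ is asymptotic to $-\pi^{-1}\Gamma(1+\delta)\sin(\pi\delta/2)|\tau|^{-1-\delta}$. By Lemma 2(a), $\widehat{\chi B}\sim w_2$, where $w_2$ is a positive multiple of $\langle\tau\rangle^{-1-\delta}$. Hence $B\approx C_{w_2}$ on compact sets. Taking tensor products, $C^\star\asymp C_w$ with $w=w_1w_2$.

Write $R_\phi=C-C^\star$, which is linear in $\phi$ when $\Lambda$ is held fixed. Its spatial transform is $F_z(\ell(t))$, where

$$
F_z(\ell)=e^{-(\lambda+bd)\ell}g(ze^{-b\ell})-e^{-\Lambda\ell}\,\frac{(\lambda+bd)g(z)+bzg'(z)}{\Lambda}. \tag{C.2}
$$

Two cancellations occur. First, $F_z'(0)=0$ for every $z$. Second, $\Lambda=\lambda+bd-b\rho$, so (C.1) shows that $\|F_z\|_{C^s(J)}/w_1(\omega)$ is bounded and tends to zero as $z\to\infty$. Put

$$
m(\omega,\tau)=\widehat{F_z^\chi}(\tau), \tag{C.3}
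$$

with $\chi=1$ on all time lags concerned. By Lemma 2(a), $m/w$ is bounded and vanishes at infinity. Lemma 1(a),(c) give $C\approx C^\star$. Both are strictly positive definite, being comparable with $C_w$. Propositions 1 and 2 now give (2.1) and uniqueness.

*Necessity.* Only case (G) needs proof. Suppose $C\approx A_1\otimes B_1$ on $X$. By stationarity, we may assume that $0$ is interior to both $D$ and $\mathcal T$. Since $A_1\otimes B_1\asymp C$, the factor $B_1$ is continuous, and $c_t=B_1(t,0)/B_1(0,0)$ is positive for small $t$.

The maps $u\mapsto u\otimes\delta_t$ are isometries of $\mathcal H(\phi)$ into $\mathcal H(C)$. In the form
$$C(u\otimes\delta_t,u'\otimes\delta_0)-c_t\,C(u\otimes\delta_0,u'\otimes\delta_0),$$
the separable part cancels, so this form is compact. Setting $k=\psi(t)^b$, we conclude that for every $k$ in an interval $(k_0,1)$,

$$
\phi(k\,\cdot)-c(k)\phi\ \text{ is compact relative to }\phi\text{ on }D,\text{ for some }c(k)>0. \tag{C.4}
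$$

We first show that $g$ cannot decay quickly. Fix $k$. The operator of $\phi(k\,\cdot)$ is injective, because the spectral density $k^{-d}g(z/k)$ is positive. By (C.4) it is invertible. So there is $c_0>0$ such that, for all finite measures $u$ on $D$,

$$
\int|\tilde u(k\omega)|^2g(\|\omega\|)\,d\omega\ge c_0\int|\tilde u(\omega)|^2g(\|\omega\|)\,d\omega. \tag{C.5}
$$

Take a smooth $\varphi$ supported in a small ball about $0$ in $D$, with $\tilde\varphi\ne0$ on $\{\|\omega\|\le2\}$. For a positive integer $j$, let
$$H(\omega)=\|\omega\|^{2j}\tilde\varphi(\omega),\qquad I(z)=\int|H(\omega)|^2g(z\|\omega\|)\,d\omega.$$
For $z\ge1$, the function $H(\cdot/z)$ is the transform of a measure on $D$. Thus (C.5) gives $I(z/k)\ge c_0k^dI(z)$.

Now split the integral $I(z/k)$ at $\|\omega\|=2k$. Using the monotonicity of $g$ outside this ball, and substituting $\omega=k\omega'$ inside it, we obtain
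$$I(z/k)\le\|H\|_2^2\,g(2z)+Mk^{4j}I(z),\qquad M=\frac{\sup|\tilde\varphi|^2}{\inf_{\|\omega\|\le2}|\tilde\varphi|^2}.$$
Neither $M$ nor $c_0$ depends on $j$. Choosing $j$ with $Mk^{4j}\le c_0k^d/2$ gives $I(z)\lesssim g(2z)$. Monotonicity also gives $I(z)\gtrsim g(z)$. Hence $g(z)\lesssim g(2z)$ for $z\ge1$.

It follows that $w_1(\omega)=g(\max(1,\|\omega\|))$ is a weight. In particular, $g$ is bounded below by a power of $z$, so the error from localization is $o(g)$. Lemma 1(a),(c) give $\phi\approx C_{w_1}$. Applying Lemma 1(b) to (C.4) yields
$$k^{-d}g(z/k)/g(z)\to c(k)\in(0,\infty),\qquad k_0<k<1.$$
A positive measurable function for which such limits exist on a set of $k$ of positive measure is regularly varying (Bingham, Goldie and Teugels (1987), Theorem 1.4.1). ∎

**Proof of Corollary 2.** For Point 1, such a multiple would equal $C^\star$. Then $\lambda\phi-br\phi'$ would be proportional to $\phi$ near zero. Evaluating at $r=0$ shows that the factor is $\lambda$, so $\phi'$ would vanish near zero, which is false.

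For Point 2, the two models would have the same $C^\star$ near the origin. The temporal factor determines $\gamma$, and $C^\star(0,0)=\lambda\sigma^2/\Lambda$ determines $\sigma^2$. The spatial factor is continuous and not constant near zero. It is therefore not invariant there under a nontrivial dilation, and it determines $\beta$.

For Point 3, the separable substitute of a $\mathcal{DM}$ model has Matérn factors. Its temporal factor is analytic on $t>0$ and decays exponentially. It cannot agree on an interval with a multiple of $\{1+(t/\gamma)^\delta\}^{-\Lambda}$, which is analytic there and decays polynomially. Its spatial factor has no zeros, so Proposition 2 gives the last claim. ∎

**Proof of Theorem 3.** *Step 1: a Plancherel identity.* Assume Conditions 1 and 2, and that $q\in L^2$. Then $w\asymp\langle\omega\rangle^{-\rho}\langle\tau\rangle^{-1-\delta}$. In case (G), replace $\phi$ by any localization. By Section B, this changes $q$ by a function whose derivatives all decay exponentially at both ends of the line. Condition 3 is therefore unaffected.

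Take any temporal cutoff $\chi$ as in Section B, and define $m$ by (C.3). Lemma 2(c) bounds $\|F_z^\chi\|_{H^{1+\delta}}$ for $z\le1$. Hence $m/w\in L^2$ if and only if
$$\mathcal S=\int_0^\infty\|F_z^\chi\|^2_{H^{1+\delta}}\,z^{2\rho+d-1}\,dz<\infty.$$
Insert $g(z)=cz^{-\rho}+z^{-\rho-d/2}q(y)$, with $z=e^y$, into (C.2). The pure power cancels, leaving
$$z^{\rho+d/2}F_z(\ell)=e^{-\Lambda\ell}\Big[e^{bd\ell/2}q(y-b\ell)-q(y)-\frac b\Lambda\Big\{q'(y)-\frac d2q(y)\Big\}\Big].$$
As a tempered distribution in $y$, the right side has Fourier transform $\widehat q(v)E_v(\ell)$. Apply Plancherel's theorem in $y$ at each temporal frequency, and then Tonelli's theorem. With both sides possibly infinite, we get
$$\mathcal S=2\pi\int|\widehat q(v)|^2\,\|E_v^\chi\|^2_{H^{1+\delta}}\,dv.$$
By Lemma 2(c),

$$
m/w\in L^2\iff\int|\widehat q|^2W_\delta<\infty. \tag{C.6}
$$

*Step 2: sufficiency.* Under Conditions 1–3, apply (C.6) with large cutoffs. Lemma 1(a) shows that $R_\phi$ is Hilbert–Schmidt, and Theorem 2 gives $C\asymp C^\star$.

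*Step 3: necessity of Condition 2 and of $q\in L^2$.* Suppose $C$ has a separable equivalent on $X$. By Theorem 2, $g$ is regularly varying and the equivalent is $C^\star$. The argument for (C.4) now shows, in both cases, that $\phi(k\,\cdot)-c(k)\phi$ is Hilbert–Schmidt for some $k=\psi(t)^b\ne1$.

Apply Lemma 1(b). In case (G), the cutoff only localizes. In case (W), we have $k>1$, and the assumption on $D$ lets us take a cutoff equal to one on the support of $\phi$. In both cases,
$$k^{-d}g(z/k)/g(z)-c(k)\in L^2\big((z_0,\infty),z^{d-1}dz\big),$$
and necessarily $c(k)=k^{\rho-d}$. Put $L(y)=\log\{e^{\rho y}g(e^y)\}$ and $a=|\log k|$. Then
$$L(y+a)-L(y)=e^{-dy/2}\varrho(y),$$
with $\varrho$ square integrable near $+\infty$. The right side is integrable there, so $\int_y^{y+a}L$ has a finite limit. Since the convergence in the definition of regular variation is locally uniform, $L$ itself has a finite limit $\log c$. This is Condition 2. Furthermore,
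$$e^{dy/2}\{\log c-L(y)\}=\sum_{j\ge0}e^{-dja/2}\varrho(y+ja)$$
is square integrable near $+\infty$, and hence so is $q$. Near $-\infty$, $q$ decays exponentially. Finally, integrability of $g$ forces $\rho>d$, so $\Lambda\ne\lambda$.

*Step 4: necessity of Condition 1.* At a single site, $R_\phi$ equals $F(\ell(t))$, where
$$F(\ell)=\phi(0)\{e^{-\lambda\ell}-(\lambda/\Lambda)e^{-\Lambda\ell}\}.$$
This kernel is Hilbert–Schmidt relative to $B$ on $\mathcal T$. By Lemma 1(b), $F^\chi\in H^{1+\delta}$ for $\chi$ with small support. Since $F'(0)=0$ and $F''(0)=\phi(0)\lambda(\lambda-\Lambda)\ne0$, Lemma 2(b) gives $\delta>1/2$.

*Step 5: necessity of Condition 3.* Take $\chi$ with small support. In case (W), the support of $\chi(t)R_\phi$ is a compact subset of $X^\circ-X^\circ$. Lemma 1(b) gives $m/w\in L^2$, and (C.6) applies.

In case (G), let $\phi_1$ be a localization with $R_{\phi_1}=R_\phi$ on $X-X$, and let $\phi_0$ be one with very small support. Then $\phi_1-\phi_0\in C_c^\infty$, so the corresponding function (C.2) has a $C^3$ norm that decreases rapidly in $z$. By Lemmas 2(c) and 1(a), $R_{\phi_1-\phi_0}$ is Hilbert–Schmidt on $X$. Hence so is $R_{\phi_0}$. The support of $\chi(t)R_{\phi_0}$ is a compact subset of $X^\circ-X^\circ$, and we conclude as in case (W).

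Thus, if one of the conditions fails, there is no separable equivalent. Orthogonality follows from the Feldman–Hájek theorem. ∎

**Proof of Corollary 3.** In the first two rows, $z^\rho g(z)-c\sim c'z^{-p}$ with $c'\ne0$, and the derivatives of the left side with respect to $\log z$ are $O(z^{-p})$. Condition 3 then holds exactly when $p>d/2$. It remains to justify this expansion and identify $p$.

For the Matérn generator, $g\propto(1+z^2)^{-\nu-d/2}$, so $p=2$. The generators of the second row are power series in $r^\alpha$ near zero, with nonzero coefficients. Up to a rapidly decreasing term, the transform of a localized power $r^{j\alpha}$ is a multiple of $z^{-d-j\alpha}$, and the multiple vanishes exactly when $j\alpha$ is an even integer. Truncating the series far enough gives $\rho=d+\alpha$, with $p=\alpha$ if $\alpha\ne1$ and $p=2$ if $\alpha=1$. If $\alpha=2$, then $g$ decreases rapidly and is not regularly varying.

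In the third row, Condition 2 holds by (B.4). For $y\ge0$, we have $q=q_1+q_2$, where
$$q_1(y)=e^{(d/2-2)y}g_1(e^y),\qquad q_2(y)=e^{-py}\,\Re\{e^{ie^y}g_2(e^y)\},\qquad p=\mu-\eta-d/2.$$
Integration by parts gives $\int_y^{y+1}q_2=O(e^{-(p+1)y})$, which is $o(e^{(d/2-2)y})$ because $\mu-\eta>1$. So $q\in L^2$ forces $d\le3$.

Let $d\le3$, and cut off $q_2$ smoothly to the positive half-line. Then $q-q_2\in H^3$. Since $s_\delta<3$ for $1/2<\delta<2$, only $q_2$ matters. It is not in $L^2$ if $p\le0$. For $p>0$,
$$|\Delta_aq_2(y)|\lesssim e^{-py}\min(1,ae^y)^3.$$
On the interval where $1\le ae^y\le2$, as $a\to0$,
$$\Delta_aq_2(y)=e^{-py}\big[\Re\{e^{ie^y}g_2(\infty)(e^{iae^y}-1)^3\}+o(1)\big],$$
so $\|\Delta_aq_2\|_2\gtrsim a^p$. By (B.2), for $0<s<3$, we have $q_2\in H^s$ exactly when $s<p$. Finally, $\langle v\rangle^{2s_\delta}\lesssim W_\delta(v)\lesssim\langle v\rangle^{2s_\delta+\varepsilon}$ for every $\varepsilon>0$. Hence Condition 3 is equivalent to $p>s_\delta$. ∎

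**Proof of Theorem 4.** Let $w=\langle\omega\rangle^{-\rho}\langle\tau\rangle^{-1-\delta}$. Let $S_\theta$ and $S^\star_\theta$ be the operators of $C_\theta$ and $C_\theta^\star$ relative to $C_w$ on $X$. Choose the cutoffs large enough for all $\theta$ near $\theta^0$.

The localized transforms of $A$ and $B$ are continuous, and asymptotic to multiples of the two factors of $w$. After dilation and division by those factors, they depend continuously on $\theta$ in the supremum norm. Dilations also act continuously on the space $\{m:m/w\in L^2\}$. By Lemma 1(a), $S^\star_\theta$ is continuous in operator norm, and $K_\theta=S_\theta-S^\star_\theta$ is continuous in Hilbert–Schmidt norm. Both $S_\theta$ and $S_\theta^\star$ are uniformly bounded and uniformly invertible near $\theta^0$.

Express the data as a vector $Y$, using a real $C_w$-orthonormal basis of the measures carried by $X_N$. The two covariance matrices $\Sigma_\theta$ and $\Sigma^\star_\theta$ are then compressions of $S_\theta$ and $S_\theta^\star$. Put
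$$G_\theta=(\Sigma_\theta^\star)^{-1}(\Sigma_\theta-\Sigma_\theta^\star)\Sigma_\theta^{-1},\qquad T_\theta=(\Sigma^\star_\theta)^{-1/2}(\Sigma_\theta-\Sigma_\theta^\star)(\Sigma^\star_\theta)^{-1/2}.$$
Then
$$
\begin{aligned}
2(\mathcal L_N-\mathcal L_N^\star)(\theta)={}&\{Y^\top G_\theta Y-\operatorname{tr}(G_\theta\Sigma_{\theta^0})\}+\{\operatorname{tr}T_\theta-\log\det(I+T_\theta)\}\\
&+\operatorname{tr}\{G_\theta(\Sigma_{\theta^0}-\Sigma_\theta)\}.
\end{aligned}
$$
Both $G_{\theta^N}-G_{\theta^0}$ and $T_{\theta^N}-T_{\theta^0}$ tend to zero in Frobenius norm. So the increment of the first term between $\theta^0$ and $\theta^N$ tends to zero in mean square. The increment of the second also tends to zero, because its gradient $T(I+T)^{-1}$ has bounded Frobenius norm along the segment.

The third term vanishes at $\theta^0$. The matrix $\Omega_N=\Sigma_{\theta^0}-\Sigma_{\theta^N}$ tends to zero in operator norm, and its Frobenius norm is bounded by the assumption on the divergence. We may therefore replace $G_{\theta^N}$ by $G_{\theta^0}$. The singular values of $G_{\theta^0}$ are bounded by a fixed multiple of the singular values $\sigma_j$ of $K_{\theta^0}$. By von Neumann's trace inequality, for every $k$,
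$$|\operatorname{tr}(G_{\theta^0}\Omega_N)|\lesssim\|\Omega_N\|\sum_{j\le k}\sigma_j+\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$
Let $N\to\infty$, and then $k\to\infty$. ∎
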